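\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\re}{Re}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bW}{\mathbf{W}}

\title{On the worst-case convergence of monolithic multigrid for implicit Runge-Kutta time stepping with stage-dependent Jacobians}
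\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monolithic multigrid relaxes all stages of an implicit Runge-Kutta method at once. For linear problems with time-independent coefficients, its convergence reduces to that of single-stage methods with complex time steps. Kirby conjectured that this theory extends to nonlinear problems whenever the single-stage method is uniformly effective on the stage Jacobians. We give a counterexample: a semilinear heat equation with bilinear elements, $\Delta t\le h^2$, stage-coupled Jacobi smoothing, and stage values that oscillate on the scale of the mesh. The Jacobians are symmetric positive definite. With a fixed number of smoothing steps, the two-grid method contracts uniformly for each of them and for every time step in the right half plane. Yet when the number of stages $s$ is large, the monolithic iteration diverges for every positive damping parameter. On fine enough meshes, every cycle and every transpose-free Krylov acceleration can need $e^{cs}$ smoothing sweeps to halve the error for Gauss-Legendre methods, and $e^{cs^2}$ for RadauIIA. Up to the constant $c$, both exponents are sharp for symmetric positive semidefinite Jacobians and additive Schwarz smoothers with uniform single-stage two-grid convergence.
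\end{abstract}

\section{Introduction}

Gauss-Legendre and RadauIIA methods combine arbitrarily high order with strong stability, which makes them attractive partners for finite element discretizations of evolution equations~\cite{HW}. Their cost lies in an algebraic system that couples all $s$ stages. One can precondition this system by a sequence of single-stage solves, as in~\cite{SKP}, or apply multigrid to all of it with a smoother that keeps the stages together.

The second, \emph{monolithic}, approach goes back to Van lent and Vandewalle~\cite{VV}; see also~\cite{BVV}. Kirby~\cite{Kirby} gave a general theory for linear problems with time-independent coefficients. The eigenvectors of the Butcher matrix block diagonalize the system, the coarse grid correction, and every stage-coupled additive Schwarz smoother. The coupled iteration therefore converges exactly when $s$ single-stage iterations with complex time steps do.

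For a nonlinear problem, each stage has its own Jacobian and this diagonalization is lost. In~\cite[Section~2]{Kirby}, Kirby conjectures that the theory persists if single-stage multigrid is effective uniformly over these Jacobians. Computations for incompressible flow support the conjecture~\cite{AMF,AK,MB}, although Ali and Kirby~\cite{AK} note that their nonlinear systems remain outside the theory. Stage-dependent Jacobians have been analyzed for other preconditioners~\cite{SKP}, and Margenberg and Bause~\cite{MB} quantify the effect of freezing the Jacobian in a patch smoother. We know of no earlier counterexample or lower bound.

Here, we show that the conjecture is false and determine the size of the failure. Put
\begin{equation}\label{eq:sigma}
\sigma=s\ \text{ for Gauss-Legendre},\qquad \sigma=s^2\ \text{ for RadauIIA}.
\end{equation}
Our example is a scalar semilinear heat equation with the stage-coupled Jacobi smoother of~\cite{VV,Kirby}. Its Jacobians are symmetric positive definite. With a fixed number of smoothing steps, the single-stage two-grid method contracts uniformly over their convex hull and over all time steps with nonnegative real part. Nevertheless, for large $s$ the coupled iteration diverges for every positive damping parameter, even when the Jacobians are spectrally equivalent to each other with an absolute constant. For damping parameters of at least $2/3$, it can diverge already with four RadauIIA stages.

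Our main result is that acceleration does not repair this. Let $s$ and $\chi$ exceed absolute constants, and allow the Jacobians to differ by a factor $\chi$. On a mesh of size $h$, halving the error can require more than
\[
\min\Big\{\frac{1}{80h},\ \exp\big(c\min\{\sigma,\sqrt\chi\}\big)\Big\}
\]
sweeps. This holds for any cycle, any coarse solver, and any Krylov method that does not use transposes. In the other direction, $\exp(C\sigma)$ sweeps suffice whenever the Jacobians are symmetric positive semidefinite and the single-stage two-grid method contracts uniformly at real time steps. The worst case is thus $e^{\Theta(s)}$ for Gauss-Legendre and $e^{\Theta(s^2)}$ for RadauIIA. The example has $\Delta t\le h^2$, and its stage values oscillate in space and between stages, so it does not conflict with the computations cited above.

The classical theory of Schwarz methods for nonsymmetric problems~\cite{CW} assumes that the subspace problems are close to symmetric or that the coarse grid is fine enough. In our example, even the problem at a single vertex is far from symmetric. Four neighboring stages interact so that the preconditioned spectrum lines both sides of a narrow wedge containing the origin. We then use the familiar link between Krylov methods and potential theory~\cite{DTT}.

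Section~\ref{sec:setting} describes the stage equations and the methods. Section~\ref{sec:2grid} constructs the example and proves divergence. The lower bound is in Section~\ref{sec:lower}, the upper bound in Section~\ref{sec:upper}, and conclusions in Section~\ref{sec:conc}.

\section{Problem setting}\label{sec:setting}

We consider a semidiscrete problem $Mu_t+\Phi(t,u)=0$ in $\mathbb R^N$, with $M$ symmetric positive definite. We apply the Gauss-Legendre or RadauIIA method with $s\ge2$ stages, nodes $c_1<\dots<c_s$, and Butcher matrix $A$. Newton's method for the stage derivatives leads to the matrix
\begin{equation}\label{eq:newton}
I\otimes M+\Delta t\,\bK(A\otimes I),\qquad \bK=\diag(K_1,\dots,K_s),
\end{equation}
where $K_i$ is the Jacobian of $\Phi$ at the $i$th stage value. We assume throughout that the $K_i$ are symmetric positive semidefinite. The setting of~\cite{Kirby} has $K_1=\dots=K_s$.

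Unless stated otherwise, $c$, $C$, and the constants implied by $O$ and $\asymp$ are absolute. All iterations are in exact arithmetic.

\subsection{On the inverse of the Butcher matrix}

A diagonal scaling makes the symmetric part of $A^{-1}$ diagonal and positive. This is classical~\cite[Section~IV.14]{HW}, and such stage weights are used for preconditioning in~\cite{HLR}. We also need the size of the skew part.

\begin{proposition}\label{prop:G}
There is an invertible diagonal matrix $E$ such that $G=E^{-1}A^{-1}E$ has the form $G=\Gamma+Z$, with $\Gamma=\diag(\gamma_i)$, $Z_{ii}=0$, and $Z_{ij}=(c_i-c_j)^{-1}$ for $i\ne j$. For Gauss-Legendre, $\gamma_i=1/(2c_i(1-c_i))$. For RadauIIA, $\gamma_i=1/(2c_i)$ if $i<s$, and $\gamma_s=(s^2+1)/2$. Moreover,
\begin{equation}\label{eq:Gbounds}
\|\Gamma^{-1/2}Z\Gamma^{-1/2}\|_2\le\frac{3\pi}{2}\sigma,\qquad
\|G\|_2\le12s^2,\qquad
\sum_jZ_{ij}^2\le\frac{s^2}{2c_i(1-c_i)}\quad\text{if }c_i<1.
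\end{equation}
\end{proposition}

\begin{proof}
Let $y(t)=\prod_j(t-c_j)$. For a polynomial of degree at most $s$ that vanishes at $0$, the matrix $A^{-1}$ maps its nodal values to those of its derivative. Lagrange interpolation gives the stated form, with $E_{ii}=c_iy'(c_i)$ and $\gamma_i=c_i^{-1}+\sum_jZ_{ij}$.

The polynomial $y$ satisfies the Jacobi equation
\begin{equation}\label{eq:jacobi}
t(1-t)y''+(1-(2+\alpha)t)y'+s(s+1+\alpha)y=0,
\end{equation}
with $\alpha=0$ for Gauss-Legendre and $\alpha=-1$ for RadauIIA. Write it as $y''+py'+qy=0$, so that $p=1/t-(1+\alpha)/(1-t)$ and $p'<0$. Following Stieltjes, we evaluate at a node $c_i<1$ to find
\[
\sum_jZ_{ij}=\frac{y''}{2y'}=-\frac p2,\qquad
\sum_jZ_{ij}^2=\Big(\frac{y''}{2y'}\Big)^2-\frac{y'''}{3y'}=\frac{4q+4p'-p^2}{12}\le\frac q3.
\]
This gives $\gamma_i$ and the last bound in~\eqref{eq:Gbounds}. For RadauIIA, differentiating~\eqref{eq:jacobi} at $t=1$ gives $\sum_{j<s}(1-c_j)^{-1}=(s^2-1)/2$, and hence $\gamma_s$. Evaluating~\eqref{eq:jacobi} at $t=0$ gives $\sum_jc_j^{-1}\le s(s+1)$ for both families. Together with the symmetry of the Gauss nodes, these identities show that $c_i(1-c_i)\ge1/(4s^2)$ if $c_i<1$. So all $\gamma_i\le2s^2$.

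Let $\ell_i=\min_{j\ne i}|c_i-c_j|$. We have shown that $\ell_i^{-1}\le s/\sqrt{2c_i(1-c_i)}$ if $c_i<1$. For RadauIIA, also $\ell_s^{-1}\le(s^2-1)/2$ and $2/(1-c_i)\le s^2$ for $i<s$. In every case it follows that $\ell_i^{-1}\le\sigma\gamma_i$ and $\ell_i^{-1}\le2s^2$. The weighted Hilbert inequality of Montgomery and Vaughan~\cite{MV} states that
\[
|x^*Zx|\le\frac{3\pi}{2}\sum_i\ell_i^{-1}|x_i|^2\qquad(x\in\mathbb C^s).
\]
Since $Z$ is real and skew-symmetric, the first two bounds follow.
\end{proof}

The example uses four nodes at which $Z$ is about $\tau$ times larger than $\Gamma$, or more.

\begin{lemma}\label{lem:nodes}
There is an absolute constant $\tau_1$ with the following property. If $s\ge\tau_1$ and $\tau_1\le\tau\le\sigma$, there are a number $\ell>0$ and consecutive nodes $t_1<t_2<t_3<t_4$ whose three gaps lie in $[0.99\ell,1.01\ell]$, such that
\[
\ell\le C/\tau,\qquad \|\ell G\|_2\le C\tau.
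\]
If $c_i$ is one of these nodes, then $\ell\gamma_i\le C/\tau$, and the $i$th row and column of $\ell G$ have norm at most $C$.
\end{lemma}

\begin{proof}
The function $w(\theta)=\sin^{\alpha+1/2}(\theta/2)\cos^{1/2}(\theta/2)\,y(\cos^2(\theta/2))$ satisfies the normal form of~\eqref{eq:jacobi}, namely~\cite[(4.24.2)]{Szego}
\[
w''+\left[\Big(s+\frac{1+\alpha}{2}\Big)^2+\frac{1-4\alpha^2}{16\sin^2(\theta/2)}+\frac{1}{16\cos^2(\theta/2)}\right]w=0.
\]
Let $\tau_1\le b\le s$ and consider the interval $b/s\le\theta\le(b+20)/s$. There the bracket is $s^2(1+O(1/b))$, and $\sin\theta=\sin(b/s)(1+O(1/b))$. For large $\tau_1$, Sturm comparison gives four consecutive zeros in this interval, with spacing $(\pi/s)(1+O(1/b))$. The corresponding nodes satisfy $t_j\ge1/2$ and $1-t_j\asymp b^2/s^2$. Their gaps are $\ell(1+O(1/b))$, where
\[
\ell=\frac{\pi}{2s}\sin\frac bs\asymp\frac{b}{s^2}.
\]
Take $b=\tau$ for Gauss-Legendre, so that $\gamma_i\asymp s^2/\tau^2$ at these nodes. Take $b=\tau_1$ for RadauIIA, so that $\ell\asymp s^{-2}$ and $\gamma_i\le1$. The claims now follow from~\eqref{eq:Gbounds} and $\tau\le\sigma$.
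\end{proof}

\subsection{Method formulation}

The matrix~\eqref{eq:newton} equals $(E\otimes I)\bB(E^{-1}A\otimes I)$, where
\begin{equation}\label{eq:B}
\bB=G\otimes M+\Delta t\,\bK=\bN+Z\otimes M,\qquad
\bN=\diag_i(\gamma_iM+\Delta tK_i).
\end{equation}
The symmetric part $\bN$ is positive definite, and Proposition~\ref{prop:G} gives
\begin{equation}\label{eq:skew}
\|\bN^{-1/2}(Z\otimes M)\bN^{-1/2}\|_2\le3\pi\sigma/2.
\end{equation}

Let $P_0$ be the prolongation from a coarse space, and let $P_j$, $j\ge1$, be the prolongations from the subspaces of an additive Schwarz decomposition. All have full column rank. With $\bP_j=I\otimes P_j$, the monolithic smoother and the coarse grid projection are given by
\[
\bW^{-1}=\sum_{j\ge1}\bP_j(\bP_j^T\bB\bP_j)^{-1}\bP_j^T,\qquad
\Pi=\bP_0(\bP_0^T\bB\bP_0)^{-1}\bP_0^T\bB.
\]
With damping parameter $\omega>0$ and $\nu\ge1$ smoothing steps, the iteration matrices are
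\begin{equation}\label{eq:T}
\bS=I-\omega\bW^{-1}\bB,\qquad \bT=(I-\Pi)\bS^\nu.
\end{equation}
The same constructions applied to~\eqref{eq:newton} give matrices similar to these through $E^{-1}A\otimes I$, so we may work with $\bB$. We write $S(z,K)$ and $T(z,K)$ for the analogous single-stage matrices built from $B_z=M+zK$.

\section{Two-grid methods for a semilinear problem}\label{sec:2grid}

\subsection{The model problem}

We pose
\begin{equation}\label{eq:pde}
u_t-\Delta u+\tfrac13u^3=f
\end{equation}
on the two-dimensional unit torus. We use bilinear elements on an $n\times n$ mesh, with $h=1/n$ and $n$ divisible by $8$, and integrate the cubic term by the vertex rule. Vertices are indexed by $(a,b)\in(\mathbb Z/n\mathbb Z)^2$, and the time step is $\Delta t=\delta h^2$ with $0<\delta\le1$. The mass and stiffness matrices have the stencils
\[
M=\frac{h^2}{36}\begin{bmatrix}1&4&1\\4&16&4\\1&4&1\end{bmatrix},\qquad
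L=\frac13\begin{bmatrix}-1&-1&-1\\-1&8&-1\\-1&-1&-1\end{bmatrix}.
\]
The coarse space is the bilinear space on the mesh of size $2h$. The Schwarz subspaces are the vertex patches, each spanned by one basis function. Thus $\bW$ consists of the $s\times s$ diagonal blocks of $\bB$ belonging to the vertices.

Choose numbers $d_{i,a}\ge1$ that depend on the stage $i$ and on the parity of $a$. Let the $i$th stage value equal $h^{-1}\sqrt{d_{i,a}}$ at the vertex $(a,b)$. A suitable choice of $f$ at the stage times makes these values the exact solution of the stage equations. The Jacobians are then
\begin{equation}\label{eq:Ki}
K_i=L+D_i,\qquad D_i=\diag_{(a,b)}(d_{i,a})\ge I.
\end{equation}

\subsection{Single-stage analysis}

We first check the hypothesis of the conjecture. The next result covers every convex combination of the matrices~\eqref{eq:Ki}. It also covers all the characteristic time steps of~\cite{Kirby}, since the eigenvalues of $A$ have positive real part.

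\begin{proposition}\label{prop:frozen}
Let $0<\omega<8/9$. There are $C_\omega$ and $r_\omega<1$, depending only on $\omega$, such that for every $K=L+D$ with $D\ge I$ diagonal, every $\re z\ge0$, and every $\nu\ge1$,
\[
\|T(z,K)\|_{M+|z|K}\le C_\omega r_\omega^\nu.
\]
If $\omega=4/5$ and $z>0$, then $S(z,K)$ and $T(z,K)$ have norm at most $4/5$.
\end{proposition}

\begin{proof}
Let $D_M$ and $D_K$ be the diagonals of $M$ and $K$. The stencils give $h^2I/9\le M\le h^2I$ and $0\le L\le4I$. Hence
\begin{equation}\label{eq:equiv}
\tfrac14D_M\le M\le\tfrac94D_M,\qquad \tfrac14D_K\le K\le\tfrac94D_K.
\end{equation}
Put $\rho_0=\max\{1-\omega/4,\ 9\omega/4-1\}<1$. For $z>0$, the smoother is self-adjoint with norm at most $\rho_0$, and the coarse grid correction is an orthogonal projection. This proves the last claim.

For complex $z$, put $D_z=D_M+zD_K$ and $S=S(z,K)$. If $x^*D_{|z|}x=1$, then
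\[
x^*D_z(\xi-S)x=w(\xi-a_1)+(1-w)e^{\ii\psi}(\xi-a_2)
\]
for some $w\in[0,1]$, $|\psi|\le\pi/2$, and $a_1,a_2\in[-\rho_0,\rho_0]$. When $|\xi|>\rho_0$, the angle between $\xi-a_1$ and $\xi-a_2$ is less than $\pi/2$, so the right side is nonzero. Thus the spectrum of $S$ lies in $|\xi|\le\rho_0$. By compactness, the modulus of the right side has a positive lower bound, depending only on $\omega$, on the circle $|\xi|=r_\omega:=(1+\rho_0)/2$. This bounds $(\xi-S)^{-1}$ on that circle in the $D_{|z|}$ norm. Cauchy's formula and~\eqref{eq:equiv} give $\|S^\nu\|_{M+|z|K}\le C'_\omega r_\omega^\nu$.

Finally, in the norm of $M+|z|K$ we have $|x^*B_zx|\ge\|x\|^2/\sqrt2$ and $|y^*B_zx|\le\|x\|\|y\|$. So the Galerkin projection onto the coarse space has norm at most $\sqrt2$.
\end{proof}

\subsection{A closer look at the coupled smoother}

We restrict attention to errors that the coarse grid cannot see. Let $\mathcal U$ be the space of vectors
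\[
x_{a,b}=\sin(\pi b/2)\,v_a,\qquad v_a\in\mathbb C^s.
\]
Put $\bH=\bW^{-1}\bB$, and define
\[
W_a=G+6\delta I+\tfrac94\delta\diag_i(d_{i,a}),\qquad F=G-3\delta I,\qquad
\mathcal M(\zeta)=\begin{bmatrix}W_0&-\zeta F\\-\zeta F&W_1\end{bmatrix}.
\]
For $\mu\ne0$, the matrix $\mathcal M(1/(2\mu))$ is singular exactly when $4\mu^2$ is an eigenvalue of $W_0^{-1}FW_1^{-1}F$.

\begin{lemma}\label{lem:modes}
The space $\mathcal U$ is invariant under $\bB$ and $\bW^{-1}$, and $\bP_0^T\mathcal U=\{0\}$. If $\mathcal M(1/(2\mu))$ is singular, then for every $\theta\in(2\pi/n)\mathbb Z$ there is a nonzero $x_\theta\in\mathcal U$ with
\[
\bH x_\theta=(1+\mu\cos\theta)x_\theta.
\]
The shift $a\mapsto a+2$ multiplies $x_\theta$ by $e^{2\ii\theta}$.
\end{lemma}

\begin{proof}
The values of $\sin(\pi b/2)$ at $b-1$ and $b+1$ cancel, so only the middle row of each stencil contributes. The restriction stencils are centered at even $b$, where the sine vanishes. Hence $\bP_0^T$ annihilates $\mathcal U$. On $\mathcal U$, the matrices $\bB$ and $\bW$ act by
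\[
v_a\mapsto\tfrac{h^2}{9}\big(4W_av_a+F(v_{a-1}+v_{a+1})\big)
\qquad\text{and}\qquad v_a\mapsto\tfrac{4h^2}{9}W_av_a.
\]
For a null vector $(w_0,w_1)$ of $\mathcal M(1/(2\mu))$, take $v_a=e^{\ii a\theta}w_{a\bmod2}$.
\end{proof}

The eigenvalues in the lemma lie on a segment centered at $1$. We now make this segment pass close to the origin and extend beyond it.

\begin{proposition}\label{prop:mu}
There is an absolute constant $\tau_0$ with the following property. Let $s\ge\tau_0$, $\tau_0\le\tau\le\sigma$, and $0<\delta\le1$. There are $d_{i,a}\ge1$ with $\max d_{i,a}=\tau^2\min d_{i,a}$, and a number $\mu$, such that $\mathcal M(1/(2\mu))$ is singular and
\begin{equation}\label{eq:mu}
\re\mu\ge1.1,\qquad|\arg\mu|\le C/\tau\le\pi/4.
\end{equation}
\end{proposition}

\begin{proof}
Take the nodes from Lemma~\ref{lem:nodes}. Let $I_0$ contain the stage indices of $t_1,t_3$, and $I_1$ those of $t_2,t_4$. Call a pair $(i,a)$, with $a\in\{0,1\}$, \emph{active} if $i\in I_a$. For a constant $\beta$ to be fixed, define
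\[
\tfrac94\delta\ell\,d_{i,a}=\begin{cases}\beta/\tau&\text{if $(i,a)$ is active},\\ \beta\tau&\text{otherwise}.\end{cases}
\]
Let $|\zeta|\le1$. The principal block of $\ell\mathcal M(\zeta)$ on the inactive pairs is $\beta\tau I+O(\tau)$ in norm, with a constant independent of $\beta$. We fix an absolute constant $\beta$ so large that this block has an inverse of norm at most $2/(\beta\tau)$. Since $\ell\le C/\tau$, we can also ensure that all $d_{i,a}\ge1$.

By Lemma~\ref{lem:nodes}, the blocks joining active to inactive pairs have norm $O(1)$, and the four active diagonal entries are $O(1/\tau)$. Order the active pairs by $t_1,\dots,t_4$. The Schur complement on them is holomorphic in $\zeta$ and equals $Y(\zeta)+O(1/\tau)$, where $Y$ has zero diagonal and
\[
Y_{jk}=\frac{\ell}{t_j-t_k}\times\begin{cases}1&\text{if $j-k$ is even and nonzero},\\-\zeta&\text{if $j-k$ is odd}.\end{cases}
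\]
This matrix is skew-symmetric. Put $g_j=(t_{j+1}-t_j)/\ell$, $p=g_1g_3$, and $q=g_2(g_1+g_2+g_3)$. Since $(g_1+g_2)(g_2+g_3)=p+q$, its Pfaffian is
\[
\Pf Y=Y_{12}Y_{34}-Y_{13}Y_{24}+Y_{14}Y_{23}
=\zeta^2\Big(\frac1p+\frac1q\Big)-\frac1{p+q}.
\]
It has a simple zero at $\zeta_*=\sqrt{pq}/(p+q)$. The bounds on the gaps give $2.88\le q/p\le3.13$, and therefore $1.14\le1/(2\zeta_*)\le1.17$.

We have $\det Y=(\Pf Y)^2$. Also, each entry of the adjugate of a $4\times4$ skew-symmetric matrix is, up to sign, its Pfaffian times one of its entries. So the determinant of the Schur complement is
\[
(\Pf Y)^2+O\big(|\Pf Y|/\tau+1/\tau^2\big).
\]
On a circle $|\zeta-\zeta_*|=C_1/\tau\le\zeta_*$, we have $|\Pf Y|\ge cC_1/\tau$. Choose the absolute constant $C_1$ so that the first term dominates there, and then choose $\tau_0$ large. Rouch\'e's theorem gives a zero $\zeta$ inside the circle, and $\mu=1/(2\zeta)$ satisfies~\eqref{eq:mu}.
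\end{proof}

Together with Proposition~\ref{prop:frozen}, the next theorem disproves the conjecture.

\begin{theorem}\label{thm:div}
Let $s\ge\tau_0$, $\tau_0\le\tau\le\sigma$, and $0<\Delta t\le h^2$. The model problem has Jacobians of the form~\eqref{eq:Ki}, with $K_i\le\tau^2K_j$ for all $i,j$, such that the spectral radius of the monolithic two-grid method satisfies
\[
\rho(\bT)\ge(1+\omega/10)^\nu\qquad\text{for all $\omega>0$ and $\nu\ge1$}.
\]
\end{theorem}

\begin{proof}
Use the $d_{i,a}$ from Proposition~\ref{prop:mu}. By Lemma~\ref{lem:modes}, $\Pi$ vanishes on $\mathcal U$, so $\bT=(I-\omega\bH)^\nu$ there. The eigenvalue of $\bH$ for $\theta=\pi$ is $1-\mu$, whose real part is at most $-1/10$.
\end{proof}

Taking $\tau=\tau_0$ gives Jacobians that are spectrally equivalent with an absolute constant. For the usual damping parameters, such as $2/3$ and $4/5$, few stages are needed.

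\begin{proposition}\label{prop:four}
For RadauIIA with any $s\ge4$ and sufficiently small $\delta$, there are Jacobians of the form~\eqref{eq:Ki} such that $\rho(\bT)>1$ for all $\omega\ge2/3$ and $\nu\ge1$.
\end{proposition}

\begin{proof}
There are nodes $c_i<c_j<1$ with $c_j<2c_i$. For $s=4$, the interior nodes are the roots of $35t^3-45t^2+15t-1$, which has signs $+,-,+$ at $0.4$, $0.5$, $0.8$. For $s=5$, the polynomial $126t^4-224t^3+126t^2-24t+1$ has signs $+,-,+$ at $1/2$, $3/4$, $1$. By interlacing, two interior nodes exceed $1/2$ for all $s\ge5$.

Set $d_{i,0}=d_{j,1}=1$, and let all other entries be $\delta^{-2}$. As $\delta\to0$, we have $W_0^{-1}\to e_ie_i^T/\gamma_i$ and $W_1^{-1}\to e_je_j^T/\gamma_j$. So $W_0^{-1}FW_1^{-1}F$ tends to a matrix of rank one with the simple eigenvalue
\[
\frac{Z_{ij}Z_{ji}}{\gamma_i\gamma_j}=-\frac{4c_ic_j}{(c_j-c_i)^2}<-8.
\]
For small $\delta$, this real matrix still has a real eigenvalue below $-8$. Lemma~\ref{lem:modes} then applies with $\mu$ imaginary and $|\mu|^2>2$. Finally, $|1-\omega(1+\mu)|^2>1-2\omega+3\omega^2\ge1$ for $\omega\ge2/3$.
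\end{proof}

\section{Multigrid and Krylov acceleration}\label{sec:lower}

In practice, multigrid serves as a preconditioner, and the smoother itself is often accelerated. The following definition allows both.

\begin{definition}
An \emph{admissible method} maintains a set of residual vectors, initially containing only the initial residual, and a set of corrections, initially empty. It may add a correction by applying one of two operations to a linear combination $r$ of residual vectors:
\begin{itemize}
\item a \emph{sweep} $r\mapsto\bW^{-1}r$;
\item a coarse correction $r\mapsto\bP_0\Psi(\bP_0^Tr)$, where $\Psi$ is any map with $\Psi(0)=0$.
\end{itemize}
It may add a residual vector by applying $\bB$ to a linear combination of corrections. Its output is the initial guess plus a linear combination of corrections. All coefficients are real and may depend on the data in any way.
\end{definition}

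This includes V- and W-cycles with any coarse operators and with Chebyshev or GMRES smoothing, used inside left- or right-preconditioned GMRES or flexible GMRES. It excludes methods that apply $\bB^T$ or $\bW^{-T}$. We count only the sweeps.

Suppose that the initial error $e_0$ of the model problem lies in $\mathcal U$. By Lemma~\ref{lem:modes} and induction, every coarse correction is zero, and after $k$ sweeps all corrections lie in the span of $\bH e_0,\dots,\bH^ke_0$. The final error is therefore
\begin{equation}\label{eq:poly}
p(\bH)e_0,\qquad p\text{ real},\quad\deg p\le k,\quad p(0)=1.
\end{equation}

\begin{lemma}\label{lem:wedge}
Let $|\mu|>1$ and $\varphi=|\arg\mu|\le\pi/4$. For $p$ as in~\eqref{eq:poly}, put $m=\max_\theta|p(1+\mu\cos\theta)|$. If $\varphi>0$, then
\[
m\ge\exp\big(-\sqrt2\,k\,|\mu|^{-\pi/(4\varphi)}\big).
\]
If $\varphi=0$, then $m\ge1$.
\end{lemma}

\begin{proof}
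The case $\varphi=0$ is immediate. Otherwise, let $f(z)=p(1-z)$. Since $f$ is real, $|f|\le m$ on both segments $[-\mu,\mu]$ and $[-\bar\mu,\bar\mu]$. Bernstein's bound on confocal ellipses gives $|f(z)|\le m(1+\sqrt2)^k\le me^k$ for $|z|\le|\mu|$.

Consider the sector $|z|<|\mu|$, $|\arg z|<\varphi$. The harmonic function $\sqrt2\,k\re\big[(z/|\mu|)^{\pi/(4\varphi)}\big]$ is nonnegative on its sides and at least $k$ on its arc. It therefore dominates the subharmonic function $\log(|f|/m)$ throughout the sector. Evaluate at $z=1$, where $f=1$.
\end{proof}

We call a Hilbert norm on the real vectors \emph{shift invariant} if it is unchanged by $a\mapsto a+2$. Examples are the $\bN$ norm and the Euclidean norms of the error and of the residual, for either~\eqref{eq:newton} or~\eqref{eq:B}.

\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $\tau_0$ such that the following holds. Let $s\ge\tau_0$, $\tau_0\le\tau\le\sigma$, and $0<\Delta t\le h^2$, and take the model problem with the Jacobians of Theorem~\ref{thm:div}. For every shift invariant norm, there is a real initial error $e_0\ne0$ such that every admissible method using
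\[
k\le\min\{n/80,\ e^{c\tau}\}
\]
sweeps ends with an error of norm at least $\frac12\|e_0\|$.
\end{theorem}

\begin{proof}
Let $k$ be the largest integer allowed, and let $\mu$ be as in~\eqref{eq:mu}. If $\varphi>0$, then $|\mu|^{\pi/(4\varphi)}\ge e^{2c\tau}$ for an absolute constant $c>0$. Enlarge $\tau_0$ so that $e^{c\tau_0}\ge4\sqrt2$. Lemma~\ref{lem:wedge} then gives $m\ge e^{-1/4}$ for every $p$ in~\eqref{eq:poly}.

Let $\theta_j=2\pi j/n$ for $0<j<n/2$ with $j\equiv1\pmod4$, and put $\lambda_j=1+\mu\cos\theta_j$. Every point of $[0,\pi]$ is within $6\pi/n$ of some $\theta_j$. The even trigonometric polynomial $p(1+\mu\cos\theta)$ has degree at most $k$, so Bernstein's inequality bounds its derivative by $km$. Hence
\[
\max_j|p(\lambda_j)|\ge m(1-6\pi k/n)\ge e^{-1/4}(1-6\pi/80)>1/2.
\]
As in the analysis of GMRES for normal matrices~\cite{GG}, we pass to a single initial error by duality. The expression $\sum_jw_j|p(\lambda_j)|^2$ is convex in $p$ and linear in the probability vector $w$. By the minimax theorem, there is one probability vector $w$ for which it is at least $1/4$ for all $p$ in~\eqref{eq:poly}.

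Extend the inner product to complex vectors, and scale the eigenvectors $x_j=x_{\theta_j}$ of Lemma~\ref{lem:modes} to have norm one. Since $4$ divides $n/2$, the numbers $e^{\pm2\ii\theta_j}$ are all distinct. The $x_j$ and $\bar x_j$ are eigenvectors of a unitary shift with these eigenvalues, so they are orthonormal. Set
\[
e_0=\sum_j\sqrt{w_j/2}\,(x_j+\bar x_j).
\]
This is a real unit vector in $\mathcal U$. Since $\bH$ is real, $\|p(\bH)e_0\|^2=\sum_jw_j|p(\lambda_j)|^2\ge1/4$.
\end{proof}

The bound stated in the introduction is the case $\tau=\min\{\sigma,\sqrt\chi\}$.

\begin{remark}
The exponential cost comes from coupling the stages in the smoother. The scalar diagonal $\mathbf D$ of $\bB$ is also the diagonal of $\bN$. By~\eqref{eq:skew} and~\eqref{eq:equiv}, the matrix $\mathbf D^{-1/2}\bB\mathbf D^{-1/2}$ has symmetric part at least $I/4$ and norm $O(\sigma)$. The estimate of~\cite{EES} shows that GMRES for this matrix halves the residual in $O(\sigma^2)$ steps, on every mesh. So on this example, uncoupled point Jacobi has polynomial cost. Symmetric preconditioners for nonsymmetric systems are studied in general in~\cite{Spillane}.
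\end{remark}

\begin{remark}
The vertex rule is not essential. Consider $u_t-\Delta u+q(t,x_1)u=f$ with exact integration, and let $M_1$ be the one-dimensional mass matrix divided by $h$. On each interval, let $q$ combine a constant with the normalized indicators of two short end intervals. As these intervals shrink, the element matrices of the three terms tend to the element mass matrix and the two diagonal matrix units. So for short enough end intervals, there are positive coefficients for which
\[
K_i=L+\big(M_1+\diag_a(d_{i,a})\big)\otimes\tfrac32M_1.
\]
This adds $\frac32\delta I$ to both $W_a$ and $F$, and~\eqref{eq:equiv} holds with $1/7$ in place of $1/4$. The first estimate of Proposition~\ref{prop:frozen} and Theorems~\ref{thm:div} and~\ref{thm:lower} follow as before.
\end{remark}

\section{A matching upper bound}\label{sec:upper}

We return to the general setting of Section~\ref{sec:setting}, with any coarse space and any Schwarz decomposition. We assume only that the single-stage method works at real time steps. Precisely, for some $\omega>0$, some number $\nu_0$ of smoothing steps, and some $0\le\rho<1$,
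\begin{equation}\label{eq:hyp}
\|S(z,K_i)\|_{M+zK_i}\le1,\qquad\|T(z,K_i)\|_{M+zK_i}\le\rho\qquad(z>0,\ 1\le i\le s).
\end{equation}
Put $\kappa=2\nu_0/(1-\rho)\ge2$ and $\varsigma=5\sigma$.

We will locate the spectrum in a quotient of numerical ranges, as in~\cite{Williams}. The relevant sets are
\[
\mathcal D=\big\{\zeta:\re\zeta\ge\max(|\zeta|^2,\varsigma^{-2})\big\},\qquad
\Omega=\{a\zeta/\eta:\ 1/\kappa\le a\le1,\ \zeta,\eta\in\mathcal D\}.
\]
The set $\mathcal D$ is convex, and $\varsigma^{-2}\le|\zeta|\le1$ on it. Let $\Omega'$ be the closed neighborhood of $\Omega$ of radius $d_0=1/(2\kappa\varsigma^2)$. Then $|\lambda|\le2\varsigma^2$ on $\Omega'$. The next lemma adapts the homotopy form of Newton's iteration for matrix inversion~\cite{Pan}.

\begin{lemma}\label{lem:homotopy}
There is a real polynomial $r$ of degree at most $\kappa^{C\sigma}$ with $r(0)=1$ and $|r|\le1/4$ on $\Omega'$.
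\end{lemma}

\begin{proof}
We claim that for $\lambda=a\zeta/\eta\in\Omega$ and $0\le t\le8\varsigma^2$,
\[
|\lambda+t|\ge d(t):=\max\left\{\frac1{\kappa\varsigma^2},\ \frac{\sqrt{t/\kappa}}{\varsigma},\ \frac t\varsigma,\ \frac{t^{3/2}}{6\varsigma}\right\}.
\]
Start from $|\lambda+t|\ge(a\re\zeta+t\re\eta)/|\eta|$.
\begin{itemize}
\item The first bound follows from $a\re\zeta\ge1/(\kappa\varsigma^2)$ and $|\eta|\le1$.
\item The second follows from this, $\re\eta\ge|\eta|^2$, and the inequality of arithmetic and geometric means.
\item The third follows from $\re\eta\ge|\eta|/\varsigma$.
\item The fourth is clear if $|\lambda|<t/2$. Otherwise $a\re\zeta\ge|a\zeta|^2\ge t^2|\eta|^2/4$, and we combine this with $\re\eta\ge\varsigma^{-2}$ as for the second.
\end{itemize}
Consequently $|\lambda+t|\ge d(t)/2$ on $\Omega'$. Splitting the integral at $1/\kappa$ and $1$ gives
\[
\int_0^{8\varsigma^2}\frac{dt}{d(t)}\le\varsigma(14+\log\kappa).
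\]

Set $t_0=8\varsigma^2$ and $t_{j+1}=\max\{t_j-d(t_j)/10,\,0\}$. Since $d$ is nondecreasing, each step but the last accounts for at least $1/10$ of this integral. Thus $t_J=0$ for some $J\le C\sigma\log\kappa$. Define
\[
r_0(\lambda)=-\frac{\lambda}{t_0},\qquad
r_{j+1}(\lambda)=\left(r_j(\lambda)+(t_j-t_{j+1})\frac{1-r_j(\lambda)}{\lambda+t_j}\right)^2.
\]
By induction, $r_j(-t_j)=1$ and $r_j$ is a polynomial of degree at most $2^j$. On $\Omega'$ we have $|r_0|\le1/4$, and $|r_j|\le1/4$ implies $|r_{j+1}|\le(\frac14+\frac15\cdot\frac54)^2=\frac14$. Take $r=r_J$.
\end{proof}

\begin{theorem}\label{thm:upper}
Assume~\eqref{eq:hyp}, and let $\bT$ be the monolithic two-grid matrix with the same $\omega$ and one smoothing step. For every $\Delta t>0$ and $0<\varepsilon\le1/2$, there is a real polynomial $p$ with
\[
p(0)=1,\qquad\deg p\le\kappa^{C\sigma}\log(1/\varepsilon),\qquad\|p(I-\bT)\|_{\bN}\le\varepsilon.
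\]
In particular, GMRES in the $\bN$ inner product, left-preconditioned by this two-grid method, reduces the preconditioned residual by $\varepsilon$ within $\deg p$ steps.
\end{theorem}

\begin{proof}
We use the $\bN$ inner product throughout. By~\eqref{eq:skew}, $\mathcal B=\bN^{-1}\bB=I+\mathcal Z$, where $\mathcal Z$ is skew-adjoint and $1+\|\mathcal Z\|^2\le\varsigma^2$.

Let $Q_j$ be the orthogonal projection onto the range of $\bP_j$, and put $Q=\frac\omega2\sum_{j\ge1}Q_j$. Then $I-2Q$ is block diagonal, with blocks $S(\Delta t/\gamma_i,K_i)$. So~\eqref{eq:hyp} gives $0\le Q\le I$. For a unit vector $y$ with $Q_0y=0$, Bernoulli's inequality and~\eqref{eq:hyp} give
\[
1-2\nu_0\langle Qy,y\rangle\le\langle(I-2Q)^{\nu_0}y,y\rangle\le\rho.
\]
That is, $\langle Qy,y\rangle\ge1/\kappa$.

The coupled smoother is $\bS=I-2\mathcal C\mathcal B$, where
\[
\mathcal C=\frac\omega2\sum_{j\ge1}(I+Q_j\mathcal ZQ_j)^{-1}Q_j.
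\]
The Cauchy-Schwarz inequality and $Q\le I$ give $\|\mathcal C\|\le1$. Coercivity of $\mathcal B$ gives $\|\Pi\|\le\varsigma$. Hence $\|\bT\|\le(1+\varsigma)(1+2\varsigma)$. The range of $\bT$ lies in $\ker\Pi=\{x:Q_0\mathcal Bx=0\}$. On this space, $I-\bT=2\mathcal H$, where $\mathcal H$ is the restriction of $(I-\Pi)\mathcal C\mathcal B$.

Let $x\in\ker\Pi$ and $y=\mathcal Bx$, with $\|y\|=1$. Since $y$ is orthogonal to the range of $\Pi$,
\[
\langle(\mathcal H-\lambda)x,y\rangle=\langle\mathcal Cy,y\rangle-\lambda\langle\mathcal B^{-1}y,y\rangle.
\]
The operators $\mathcal B^{-1}$ and $(I+Q_j\mathcal ZQ_j)^{-1}$ are normal, with eigenvalues in the convex set $\mathcal D$. So the right side equals $a\zeta-\lambda\eta$, with $a=\langle Qy,y\rangle\in[1/\kappa,1]$ and $\zeta,\eta\in\mathcal D$. Since $\|x\|\le1$ and $|\eta|\ge\varsigma^{-2}$, we obtain
\[
\|(\mathcal H-\lambda)^{-1}\|\le\varsigma^2/\dist(\lambda,\Omega)\qquad(\lambda\notin\Omega).
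\]

Take a square grid of size $d_0/3$ in the complex plane, and form the union of the closed squares at distance less than $d_0/3$ from $\Omega$. Its boundary lies in $\Omega'$, has distance at least $d_0/3$ from $\Omega$, and has length $O(\varsigma^4/d_0)$. Cauchy's formula on this boundary gives
\[
\|r(\mathcal H)^m\|\le C\kappa^2\varsigma^{10}4^{-m}
\]
for the polynomial $r$ of Lemma~\ref{lem:homotopy}. Now take $p(\lambda)=(1-\lambda)r(\lambda/2)^m$, so that $p(I-\bT)=r(\mathcal H)^m\bT$. A choice $m=O(\log(\kappa\sigma/\varepsilon))$ proves the theorem.
\end{proof}

The iteration with error matrix $p(I-\bT)$ is admissible and uses $\deg p$ sweeps. By Proposition~\ref{prop:frozen}, the model problem satisfies~\eqref{eq:hyp} with $\omega=\rho=4/5$. Taking $\tau=\sigma$ and $n\ge80e^{c\sigma}$ in Theorem~\ref{thm:lower}, we conclude:

\begin{corollary}
Fix $\nu_0\ge1$ and $4/5\le\rho<1$. Consider all problems with symmetric positive semidefinite Jacobians that satisfy~\eqref{eq:hyp} for some $\omega$, with all time steps and initial errors. As $s\to\infty$, the worst-case number of sweeps that the best admissible method needs to halve the $\bN$ norm of the error is $e^{\Theta(s)}$ for Gauss-Legendre and $e^{\Theta(s^2)}$ for RadauIIA.
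\end{corollary}

\section{Conclusions}\label{sec:conc}

Uniform single-stage two-grid convergence does not imply monolithic convergence when the stages have different Jacobians, even if it holds for all time steps in the right half plane. For symmetric positive semidefinite Jacobians, a weaker statement survives: the accelerated two-grid method converges at a rate independent of the mesh and the time step. Its worst-case cost is exponential in $s$ for Gauss-Legendre methods and in $s^2$ for RadauIIA. A bound polynomial in $s$ therefore needs either further assumptions on the Jacobians or a method outside the admissible class.

Several questions remain. We have not made $c$ and $\tau_0$ explicit, and we do not claim that the exponent $\sqrt\chi$ is optimal when $\chi$ is much smaller than $\sigma^2$. Our lower bound concerns vertex patches for bilinear elements, and it does not cover every choice of overlapping or multiplicative smoother. Finally, the example is not resolved in space or time. It would be useful to find the weakest regularity of the stage values under which the conjecture of~\cite{Kirby} holds.

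\begin{thebibliography}{99}

\bibitem{AMF} R.~Abu-Labdeh, S.~MacLachlan, and P.~E. Farrell, \emph{Monolithic multigrid for implicit Runge-Kutta discretizations of incompressible fluid flow}, J. Comput. Phys., 478 (2023), 111961.

\bibitem{AK} A.~Ali and R.~C. Kirby, \emph{Scalable fully implicit Runge-Kutta solvers for time-dependent Rayleigh-B\'enard convection}, arXiv:2611.03361, 2026.

\bibitem{BVV} T.~Boonen, J.~Van lent, and S.~Vandewalle, \emph{An algebraic multigrid method for high order time-discretizations of the div-grad and the curl-curl equations}, Appl. Numer. Math., 59 (2009), pp.~507--521.

\bibitem{CW} X.-C. Cai and O.~B. Widlund, \emph{Domain decomposition algorithms for indefinite elliptic problems}, SIAM J. Sci. Statist. Comput., 13 (1992), pp.~243--258.

\bibitem{DTT} T.~A. Driscoll, K.-C. Toh, and L.~N. Trefethen, \emph{From potential theory to matrix iterations in six steps}, SIAM Rev., 40 (1998), pp.~547--578.

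\bibitem{EES} S.~C. Eisenstat, H.~C. Elman, and M.~H. Schultz, \emph{Variational iterative methods for nonsymmetric systems of linear equations}, SIAM J. Numer. Anal., 20 (1983), pp.~345--357.

\bibitem{GG} A.~Greenbaum and L.~Gurvits, \emph{Max-min properties of matrix factor norms}, SIAM J. Sci. Comput., 15 (1994), pp.~348--358.

\bibitem{HW} E.~Hairer and G.~Wanner, \emph{Solving Ordinary Differential Equations II}, 2nd ed., Springer, 1996.

\bibitem{HLR} E.~Henr\'iquez, J.~J. Lee, and S.~Rhebergen, \emph{Preconditioning for the time-dependent Stokes equations: stage-weighted Radau IIA and weighted discontinuous Galerkin time-stepping}, arXiv:2611.08429, 2026.

\bibitem{Kirby} R.~C. Kirby, \emph{On the convergence of monolithic multigrid for implicit Runge-Kutta time stepping of finite element problems}, arXiv:2304.14879, 2023.

\bibitem{MB} N.~Margenberg and M.~Bause, \emph{A monolithic $hp$ space-time multigrid preconditioned Newton-Krylov solver for space-time FEM applied to the incompressible Navier-Stokes equations}, arXiv:2602.13841, 2026.

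\bibitem{MV} H.~L. Montgomery and R.~C. Vaughan, \emph{Hilbert's inequality}, J. London Math. Soc. (2), 8 (1974), pp.~73--82.

\bibitem{Pan} V.~Y. Pan, M.~Kunin, R.~E. Rosholt, and H.~Kodal, \emph{Homotopic residual correction processes}, Math. Comp., 75 (2006), pp.~345--368.

\bibitem{SKP} B.~S. Southworth, O.~Krzysik, and W.~Pazner, \emph{Fast solution of fully implicit Runge-Kutta and discontinuous Galerkin in time for numerical PDEs, Part II: Nonlinearities and DAEs}, SIAM J. Sci. Comput., 44 (2022), pp.~A636--A663.

\bibitem{Spillane} N.~Spillane, \emph{Hermitian preconditioning for a class of non-Hermitian linear systems}, arXiv:2304.03546, 2023.

\bibitem{Szego} G.~Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed., American Mathematical Society, 1975.

\bibitem{VV} J.~Van lent and S.~Vandewalle, \emph{Multigrid methods for implicit Runge-Kutta and boundary value method discretizations of parabolic PDEs}, SIAM J. Sci. Comput., 27 (2005), pp.~67--92.

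\bibitem{Williams} J.~P. Williams, \emph{Spectra of products and numerical ranges}, J. Math. Anal. Appl., 17 (1967), pp.~214--220.

\end{thebibliography}
\end{document}
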